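# Worst-Case Flight Time of Bézier Trajectories in Safe Tubes: A Sharp Law and a Five-Segment Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified quadrotor planners often place one Bézier segment in each box of a safe tube and compute the control points by linear programming. We determine how much flight time this representation can lose, even when the segment durations are chosen optimally. We consider rest-to-rest motion under hyper-rectangular velocity and acceleration bounds, and $C^4$ trajectories of degree $N\ge 9$. The benchmark is the fastest motion through the same $M$ boxes in the same order. In three dimensions, with at most four segments per box, the worst-case ratio of flight times is of order $\sqrt M$ for every degree, even if all boxes are cubes. With five segments per box, it is bounded. Suppose next that the boxes have aspect ratio at most $\kappa$, and that the Bézier trajectory may use them enlarged by a factor $1+\eta$, where $0<\eta\le1$. The worst-case ratio is then of order $1+\min\{\sqrt M,\Lambda\}$, where $\Lambda=(\kappa/\eta)^{1/2}N^{-1}$ for one or two segments per box and $\Lambda=(\kappa/\eta)^{1/6}N^{-2/3}$ for three or four. We prove the corresponding law in every dimension $d\ge2$, where the threshold is $2d-1$ segments. The implied constants depend only on $d$ and on the shape of the velocity and acceleration bounds.

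## I. INTRODUCTION

Piecewise polynomials are the usual reference trajectories for quadrotor UAVs [2], [3]. In cluttered environments, each piece is commonly written as a Bézier curve whose control points must lie in an obstacle-free convex set [4]–[6]. Serry, Chang, and Liu [1] combined this idea with tracking error bounds for geometric control and obtained formal reach-avoid guarantees. Their planner builds a tube of boxes, each centered at a point of its predecessor, and assigns to each box one segment of a user-defined degree. A parameter $\alpha<1$ keeps the boxes away from the obstacles, and the remaining clearance is not used. They note that the resulting trajectory may be suboptimal. We ask how slow the *best* trajectory of this form can be, and whether a higher degree, more segments, or the unused clearance can remove the loss.

Earlier work addresses feasibility, local improvement, and convergence on a fixed problem. Stopping at every junction shows that degree $2r+1$ suffices for a feasible $C^r$ trajectory [6]. Durations can be improved by bilevel [7], convex and evolutionary [8], or biconvex [9], [10] methods. The closest work is that of Marcucci et al. [9], who study minimum-time motion through a sequence of convex sets. They identify the Bézier parameterization and its control-point constraints as sources of suboptimality, and observe that these constraints become arbitrarily accurate as the degree grows. Consistency of Bernstein discretizations of a fixed optimal control problem is proved in [11]. The kinodynamic algorithms in [12], [13] have global guarantees, but they do not limit the number of pieces per box. To our knowledge, the worst-case cost of such a limit has not been determined.

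Two ideas from approximation theory are related to our arguments. In shape-preserving interpolation, fixed knots can force an arbitrarily high degree [14], whereas additional knots permit a fixed degree [15]. In $hp$ finite element methods, a boundary layer is resolved by a short element whose length is proportional to the degree [16]. Here, each coordinate transverse to the motion can have its own boundary layer at each end of a box. A layer that no knot resolves must be paid for by slowing down.

This paper makes three contributions.

1. We prove matching upper and lower bounds on the worst-case ratio of rest-to-rest flight times, for every degree $N\ge9$ and every number $k$ of segments per box. In three dimensions, the orders are as follows.

| $k$ | Original boxes | Boxes enlarged by $1+\eta$ |
|---|---|---|
| $1,2$ | $\sqrt M$ | $1+\min\{\sqrt M,\ (\kappa/\eta)^{1/2}N^{-1}\}$ |
| $3,4$ | $\sqrt M$ | $1+\min\{\sqrt M,\ (\kappa/\eta)^{1/6}N^{-2/3}\}$ |
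| $\ge5$ | $1$ | $1$ |

2. We show that, for unrestricted aspect ratios, the threshold persists when the control-point constraints are replaced by exact containment. We also show that, with one segment per box, the loss is unbounded on tubes whose boxes are computed by the safe-box formula of [1].

3. We show that the clearance left by $\alpha$ restores uniform convergence. With one segment per enlarged box and $N$ above a constant multiple of $\kappa/\eta$, the worst-case ratio is $1+\Theta(1/N)$, whatever the number and sizes of the boxes.

Section II collects preliminaries, Section III recalls the setting of [1], and Section IV defines the ratio under study. Sections V and VI contain the upper and lower bounds. Section VII draws the consequences for trajectory generation, and Section VIII concludes. Auxiliary proofs are deferred to the Appendix.

## II. Preliminaries

We write $\|\cdot\|$ for the maximum norm on $\mathbb R^d$, $\mathbb B$ for its closed unit ball, and $[a;b]=[a,b]\cap\mathbb Z$. A *box* is a compact axis-aligned hyper-rectangle. A curve is $C^{1,1}$ if its derivative is Lipschitz, and bounds on its second derivative are understood almost everywhere. We set $\phi(s)=3s^2-2s^3$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$ and on the number $\mu$ in (1) below.

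### A. Bézier curves

A segment of degree $N$ and duration $\delta>0$ is a curve
$$
p(t)=\sum_{l=0}^N \mathfrak c^l\binom Nl (t/\delta)^l(1-t/\delta)^{N-l},\qquad t\in[0,\delta].
$$
It lies in the convex hull of its control points $\mathfrak c^l$. Its velocity and acceleration are Bézier curves with control points
$$
\frac N\delta(\mathfrak c^{l+1}-\mathfrak c^l),\qquad \frac{N(N-1)}{\delta^2}(\mathfrak c^{l+2}-2\mathfrak c^{l+1}+\mathfrak c^l).
$$
If a segment is split at an intermediate time, the new control points of the curve and of each derivative are convex combinations of the corresponding old ones [17].

Fix $N\ge9$. We call a $C^{1,1}$ curve *flat* on an interval of length $\delta$ if it is affine on the first and on the last subinterval of length $4\delta/N$.

**Lemma 1** (See the proof in the Appendix). *Let $z$ be flat on $[0,\delta]$, and let $p$ have control points $\mathfrak c^l=z(l\delta/N)$. At both ends, $p$ has the position and velocity of $z$, and its derivatives of orders two, three, and four vanish. If $\dot z$ and $\ddot z$ take values in two boxes containing the origin, then the velocity and acceleration control points of $p$ lie in the respective boxes.*

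### B. Braking distance

The next fact follows from Taylor's formula. It also applies backward in time from $t=h$.

**Lemma 2.** *Let $y\colon[0,h]\to\mathbb R$ be $C^{1,1}$ with $|\ddot y|\le\mu$, and let $v=\dot y(0)$. At time $t=\min\{h,|v|/\mu\}$, $y$ has moved at least $|v|t/2$ in the direction of $v$.*

## III. Quadrotor Constraints and Safe Tubes

In [1], the tracking error bounds $\mathcal L_p,\mathcal L_v,\mathcal L_f$ reduce the quadrotor problem to constraints on a $C^4$ desired trajectory. Its velocity and acceleration must lie in the boxes
$$
\mathcal V=\{v: |v|\le v_{\max}-\mathcal L_v1_3\},\qquad
\mathcal A=\{a: |a+ge_3|\le a_{\max},\ ma_3\ge\mathcal L_f-mg+\varepsilon\},
$$
where absolute values are componentwise. It must stay in the operating domain and end in the target, both deflated by $\mathcal L_p$, and it must avoid the obstacles inflated by $\mathcal L_p$. If also $m\|a_{\max}\|_2+\mathcal L_f\le f_{\max}$, then geometric control accomplishes the reach-avoid task from an explicit set of initial states [1, Theorem 13].

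We work in any dimension $d\ge2$, with fixed boxes $\mathcal V$ and $\mathcal A$ that contain the origin in their interiors. After choosing the unit of length, there are $\mu\ge1$ and $\nu>0$ such that
$$
\mathbb B\subseteq\mathcal A\subseteq\mu\mathbb B,\qquad \nu\mathbb B\subseteq\mathcal V\subseteq\mu\nu\mathbb B. \tag{1}
$$

A *tube* consists of waypoints $\mathtt p_0,\dots,\mathtt p_M$, boxes $\mathcal B_1,\dots,\mathcal B_M$ with nonempty interiors, and a target box $\mathcal T$. As in [1], $\mathcal B_i$ is centered at $\mathtt p_{i-1}$ and contains $\mathtt p_i$. The target is centered at $\mathtt p_M$, may be a single point, and is assumed not to contain $\mathtt p_0$.

The *aspect ratio* of a box is its longest side divided by its shortest side. Let $D_i$ be the longest side of $\mathcal B_i$. For $\eta\in[0,1]$, let $\mathcal B_i^\eta$ be $\mathcal B_i$ dilated about its center by $1+\eta$. If $\mathcal B_i$ has aspect ratio at most $\kappa$, then
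$$
\mathcal B_i+\frac{\eta D_i}{2\kappa}\mathbb B\subseteq\mathcal B_i^\eta. \tag{2}
$$

The *safe box* of a point $q$ in [1, Corollary 5] is an intersection of two kinds of sets. The first is the largest box centered at $q$ inside the deflated domain. In addition, each inflated obstacle contributes a strip centered at $q$. The strip restricts a coordinate in which the distance from $q$ to the obstacle is attained, and its half-width is $\alpha$ times that distance.

**Remark 1.** If $(1+\eta)\alpha<1$, then enlarged safe boxes still avoid the inflated obstacles [1, Lemma 16]. They also stay in the domain, provided that the factor $\alpha$ is applied to the domain box as well. The value $\alpha=0.9$ used in [1] thus permits any $\eta<1/9$.

## IV. Problem Formulation

A *flight* through a tube is a $C^{1,1}$ curve $\gamma\colon[0,T]\to\mathbb R^d$, together with times $0=t_0<\dots<t_M=T$, such that
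$$
\dot\gamma\in\mathcal V,\qquad \ddot\gamma\in\mathcal A,\qquad \gamma([t_{i-1},t_i])\subseteq\mathcal B_i,\quad i\in[1;M].
$$
It starts at rest at $\mathtt p_0$ and ends at rest in $\mathcal T$. Let $T^*$ be the infimum of the durations of all flights.

A *plan* is a $C^4$ curve made of $k$ consecutive segments of degree $N$ for each box, subject to the following conditions.

- The control points of the segments assigned to box $i$ lie in $\mathcal B_i^\eta$.
- All velocity and acceleration control points lie in $\mathcal V$ and $\mathcal A$, respectively.
- The curve starts at $\mathtt p_0$ with its first three derivatives equal to zero, and ends at rest in $\mathcal T$.

For fixed durations, these conditions are linear. For $d=3$, $k=1$, and $\eta=0$, they form the linear program of [1, Section VII-B] with zero initial and final velocity.

Let $T_{\mathrm B}$ be the infimum of the durations of all plans, taken over all positive segment durations. We seek
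$$
\rho=\sup\ T_{\mathrm B}/T^*,
$$
where the supremum is over tubes with at most $M$ boxes, each of aspect ratio at most $\kappa\ge1$. With $j=\lceil k/2\rceil$, define
$$
\Lambda=\begin{cases}\left(\dfrac{\sqrt{\kappa/\eta}}{N^{j}}\right)^{1/(2j-1)},& k\le2d-2,\\[2mm] 0,& k\ge2d-1,\end{cases} \tag{3}
$$
where the first expression is infinite if $\eta=0$.

**Remark 2.** As in [1], torque, jerk, and snap are not constrained. The benchmark $T^*$ always refers to the original boxes, visited in their given order.

## V. Upper Bounds

We convert an arbitrary flight into a plan. The plan stops at both ends of every box in which the flight spends a long time relative to its speed. In every other box, at least one coordinate is monotone, and the knots are used to brake the remaining coordinates.

**Theorem 3.** *For all $N\ge9$, $k\ge1$, and $\eta\in[0,1]$, we have $\rho\le C(1+\min\{\sqrt M,\Lambda\})$.*

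*Proof.* Fix a flight $\gamma$ of duration $T$. Put $h_i=t_i-t_{i-1}$ and $\ell_i=\|\gamma(t_i)-\gamma(t_{i-1})\|$, and let $V_i$ be the maximum of $\|\dot\gamma\|$ on $[t_{i-1},t_i]$.

It suffices to construct a rest-to-rest $C^{1,1}$ curve $z$ through the enlarged boxes, with the endpoints of $\gamma$, that has two properties. First,
$$
\|\dot z\|\le C\nu,\qquad\|\ddot z\|\le C. \tag{4}
$$
Second, the time interval of each box has at most $k-1$ interior knots, and each coordinate of $z$ is flat on every piece of the partition given by some subset of these knots.

Indeed, Lemma 1 then turns each coordinate into a $C^4$ piecewise polynomial. Splitting at the remaining knots, and at further times if necessary, gives exactly $k$ segments per box. By (1) and (4), multiplying all durations by a constant gives a plan.

*Step 1: Stopping in every box.* To cross box $i$ from rest to rest in time $\delta_i$, wait for $4\delta_i/9$, move from $\gamma(t_{i-1})$ to $\gamma(t_i)$ along the chord with profile $\phi$, and wait for $4\delta_i/9$. This curve is flat. Its speed is at most $C\ell_i/\delta_i$ and its acceleration is at most $C\ell_i/\delta_i^2$.

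Since $\ell_i\le\mu\nu h_i$, the choice $\delta_i=h_i+\sqrt{\ell_i}$ satisfies (4). Since $\sum_i\ell_i\le\mu T^2$, the total duration is at most $T+T\sqrt{\mu M}$. Hence $\rho\le C\sqrt M$.

*Step 2: Long and short boxes.* Assume from now on that $\Lambda<\infty$, and set
$$
\beta=\frac1{900\mu},\qquad\lambda=\frac2\beta\max\{1,\Lambda\},\qquad\omega_0=\frac\lambda2\sqrt{\eta/\kappa}.
$$
Call box $i$ *long* if $\lambda^2h_i>V_i$, and *short* otherwise. In a long box, use the curve of Step 1 with $\delta_i=\lambda h_i$. It satisfies (4) because $\ell_i\le h_iV_i<\delta_i^2$.

The first box is long, since $V_1\le\mu h_1$. Hence every maximal run of short boxes is preceded by a long box. Let such a run occupy $[a,a+H]$, and let $h^-$ be the time that $\gamma$ spends in the preceding box. On the run,
$$
\|\dot\gamma\|\le\lambda^2h^-+\mu H\le\lambda^2(H+h^-).
$$
Define
$$
S=\lambda(H+h^-),\qquad\theta(t)=a+H\phi(t/S),\quad t\in[0,S].
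$$
Then $0\le\dot\theta\le3/(2\lambda)$ and $|\ddot\theta|\le6H/S^2$. Thus $\gamma\circ\theta$ satisfies (4) and is at rest at both ends. We give each short box the duration and the end states that it has under $\gamma\circ\theta$. The total duration of all boxes, long and short, is at most $2\lambda T$. It remains to construct $z$ in the short boxes.

Fix a short box and drop its index. Let $\delta$ be its new duration, and let $\psi_0,\psi_1$ be the values of $\dot\theta$ at its ends. The bounds on $\dot\theta$ and its concavity give
$$
\delta\ge\tfrac23\lambda h,\qquad\psi_0,\psi_1\ge0,\qquad\psi_0+\psi_1\le2h/\delta. \tag{5}
$$
Call a coordinate of $\gamma$ *fast* if its speed is at least $27\mu h$ throughout the box, and *slow* otherwise. A slow coordinate has speed below $28\mu h$ throughout the box.

Since $V\ge\lambda^2h\ge28\mu h$, a coordinate that attains the speed $V$ is fast, and its speed never falls below $V/2$. Therefore at most $d-1$ coordinates are slow, and $D\ge Vh/2\ge\lambda^2h^2/2$. By (2), the enlargement adds at least $h^2\omega_0^2$ on every side of the box.

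*Step 3: Fast coordinates.* Let a fast coordinate of $\gamma$ have end velocities $v_0,v_1$ and mean velocity $\bar v$. By symmetry, assume that they are positive. Put
$$
u_0=\psi_0v_0,\qquad u_1=\psi_1v_1,\qquad e=\bar vh/\delta-(u_0+u_1)/2.
$$
Let $\chi$ equal $0$ on $[0,4\delta/9]$, equal $1$ on $[5\delta/9,\delta]$, and be affine in between. Define this coordinate of $z$ by
$$
\dot z=(1-\chi)u_0+\chi u_1+54e\,\chi(1-\chi).
$$
It is flat on $[0,\delta]$. It has the required end states because $\int_0^\delta\chi(1-\chi)=\delta/54$. As $\gamma\circ\theta$ satisfies (4), both $|u_1-u_0|$ and $|e|$ are at most $C\min\{\delta,\nu\}$, so $z$ satisfies (4) too.

By (5),
$$
e\ge\tfrac12\psi_0(\bar v-v_0)+\tfrac12\psi_1(\bar v-v_1)\ge-\tfrac12\mu h(\psi_0+\psi_1),
$$
whereas
$$
(1-\chi)u_0+\chi u_1\ge27\mu h(\psi_0+\psi_1)\chi(1-\chi).
$$
Thus $\dot z\ge0$, and the coordinate stays between its end values. It needs no knots.

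*Step 4: Slow coordinates.* Rescale $[0,\delta]$ to $[0,1]$. A slow coordinate will use at most one knot in $(0,1/3]$ and at most one in $[2/3,1)$. It therefore has a central piece of length at least $1/3$.

Consider the initial end. Let $v$ be the velocity of this coordinate of $\gamma$ there, and put $\omega=|v|/h<28\mu$. By (5), the required rescaled velocity is a nonnegative multiple of $v$, of magnitude at most $2h^2\omega$. By Lemma 2 and Step 2, the room available in its direction is at least
$$
\frac{h^2\omega^2}{56\mu}+h^2\omega_0^2. \tag{6}
$$
Suppose that the piece adjacent to this end has a length $s$ such that
$$
\omega=0\qquad\text{or}\qquad\frac{\beta\omega}{3\lambda^2}\le s\le\beta N\max\{\omega,\omega_0\}. \tag{7}
$$
Keep the initial velocity for time $4s/N$, and then brake to rest with deceleration $216\lambda^2h^2/\beta$. The first phase covers at most
$$
8\beta h^2\omega\max\{\omega,\omega_0\}\le\frac{h^2(\omega^2+\omega_0^2)}{112\mu}.
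$$
The second phase lasts at most $s/36$ and covers at most $h^2\omega^2/(112\mu)$. By (6), the coordinate remains in the enlarged box. It is at rest by time $17s/36$.

Assuming (7) at the final end as well, do the same there backward in time. The distance between the two resting positions is at most $5h$ times the largest speed of this coordinate of $\gamma$, hence at most $C\min\{h^2,\nu h\}$. Join them with profile $\phi$ during the middle eighteenth of the central piece, and remain at rest at all other times.

The result is flat on each piece. Its rescaled speed and acceleration are at most $C\nu h$ and $C\lambda^2h^2$. By (5), it satisfies (4) on $[0,\delta]$.

*Step 5: Choice of the knots.* It remains to ensure (7). We measure the position of a knot from the end under consideration.

Suppose that $k\ge2d-1$. For each slow coordinate and each end with $\omega>0$, use a knot at $s=\beta\omega<1/3$. This satisfies (7) and requires at most $2(d-1)\le k-1$ knots.

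Suppose that $k\le2d-2$, so that $\eta>0$. Define
$$
s_m=\beta N\omega_0(N\lambda^2)^{m-1},\qquad m\in[1;j].
$$
By (3), $s_j=(\beta/2)(\lambda/\Lambda)^{2j-1}\ge1$. At each end, place a knot at $s_m/3$ whenever $s_m<1$. This requires at most $2(j-1)\le k-1$ knots.

For a given slow coordinate and end, put $G=\beta N\max\{\omega,\omega_0\}\ge s_1$. If $G\ge1$, use no knot at that end. Then (7) holds because $s\in[1/3,1]$. If $G<1$, choose $m$ with $s_m\le G<s_{m+1}$ and use the knot $s=s_m/3$. Then $s\le G$ and $\beta\omega\le G/N<\lambda^2s_m=3\lambda^2s$, which is (7).

We obtain a plan of duration at most $C\lambda T\le C(1+\Lambda)T$. Together with Step 1, this proves the theorem. ∎

## VI. Lower Bounds

We begin with a tube that has a single box.

**Lemma 4** (See the proof in the Appendix). *There is a tube consisting of one cube such that every rest-to-rest $C^{1,1}$ curve from $\mathtt p_0$ to $\mathcal T$ with acceleration in $\mathcal A$ has duration at least $T^*$. If $k=1$, then this tube has $T_{\mathrm B}\ge(1+c/N)T^*$.*

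For the main construction, we prescribe the direction of motion at both ends of a box by means of very small boxes. Each of $j$ transverse coordinates must then be braked on its own length scale. At high speed this consumes $j$ segments at each end, and none is left to cross the box.

**Theorem 5.** *For all $N\ge9$, $k\ge1$, and $\eta\in[0,1]$, we have $\rho\ge c(1+\min\{\sqrt M,\Lambda\})$. The bound remains valid if plans are only required to be $C^1$.*

*Proof.* Lemma 4 gives $\rho\ge1$, so we may assume that $j\le d-1$. By splitting a segment, we may also assume that $k=2j$.

Put $A=130\mu$, and let $n$ be the largest integer with $6(n+1)\le M$ and $n\le\Lambda^2/A^2$. If $n<1$, then $\min\{\sqrt M,\Lambda\}\le C$, and Lemma 4 suffices. Otherwise, it is enough to find a tube with $T_{\mathrm B}\ge c\sqrt n\,T^*$.

*Step 1: The tube.* For $m\in[1;j]$, define
$$
b_m=\frac{1}{AN(ANn)^{j-m}},\qquad\sigma_m=\frac{b_m}n,\qquad R_m=\sigma_mb_m,\qquad w_m=\max\{R_m,1/\kappa\}.
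$$
Then $\sigma_{m+1}=ANb_m$ for $m<j$. The choice of $n$ gives
$$
R_1=(AN)^{-2j}n^{-(2j-1)}\ge\eta/\kappa,\qquad\text{and hence}\qquad\eta w_m\le R_m. \tag{8}
$$
Put $\ell=\sigma_1/(20\mu)$ and $\epsilon=\min\{R_1/2,\ \sigma_1\ell/100\}$.

Write the first $j+1$ coordinates as $(x,y)\in\mathbb R\times\mathbb R^j$, and regard $\sigma,R,w$ as vectors in $\mathbb R^j$. A *module* consists of the following six boxes, in this order.

| Box | Center | Radius in $x$ | Radius in $y_m$ |
|---|---|---|---|
| $P$ | $(-\ell,\ell\sigma)$ | $\epsilon$ | $\epsilon$ |
| $Q$ | $(-\ell,\ell\sigma)$ | $\ell$ | $\ell$ |
| $P'$ | $(0,0)$ | $\epsilon$ | $\epsilon$ |
| $E$ | $(0,0)$ | $1/\kappa$ | $1$ |
| $E'$ | $(-1/\kappa,0)$ | $1/\kappa$ | $1$ |
| $L$ | $(0,w-R)$ | $1$ | $w_m$ |

In any remaining coordinate, the center is zero and the radius equals the radius in $x$. All aspect ratios are at most $\kappa$, and each center lies in the preceding box.

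The next module is the image of this one under
$$
(x,y)\mapsto(x+1+\ell,\ \ell\sigma-y).
$$
Its box $P$ is centered at $(1,0)\in L$, and its box $P'$ is centered at $(1+\ell,\ell\sigma)$. The tube consists of $n+1$ successive modules. Its target is the point corresponding to $(1,0)$ in the last module.

Multiplying lengths by $r^2$ and times by $r$ preserves accelerations and multiplies velocities by $r$. Our lower bound on $T_{\mathrm B}$ will not use $\mathcal V$. We may therefore disregard $\mathcal V$, and shrink the tube at the end until the flight below satisfies the velocity bound.

*Step 2: A fast flight.* In one module, consider the graph $y=f(x)$ given by
$$
f_m(x)=\begin{cases}-\sigma_mx,&-\ell\le x\le0,\\-\sigma_mx(1-x/b_m)^2,&0\le x\le b_m,\\0,&b_m\le x\le1/2,\end{cases}
$$
and $f_m(x)=f_m(1-x)$ on $[1/2,1]$. On $[0,1]$ we have $-R_m\le f_m\le0$, so this part lies in $L$. The part over $[-\ell,0]$ starts at the center of $P$ and lies in $Q$. The part over $[-\epsilon,0]$ lies in $P'\cap E\cap E'\cap L$. Hence the graph visits the six boxes in order, with an arc of positive length in each.

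The graphs of successive modules join to a $C^{1,1}$ graph with $|f_m'|\le1$ and $|f_m''|\le4\sigma_m/b_m=4/n$. Its extent in $x$ is at most $4n$. Traverse it from rest to rest with $\ddot x=1/17$ on the first half and $\ddot x=-1/17$ on the second. Then $\dot x^2\le4n/17$, and so
$$
|\ddot y_m|\le\frac4n\cdot\frac{4n}{17}+\frac1{17}=1.
$$
Therefore $T^*\le2\sqrt{68n}\le17\sqrt n$.

*Step 3: The direction of a fast plan.* Fix a plan and one of the first $n$ modules, and use the coordinates of the table. We claim that $\dot x<4\sqrt\mu$ on all segments assigned to $L$.

Suppose otherwise. Consider the part of the plan from $P$ through the box $P'$ of the next module. It lies in $\{|x|\le3\}$. As long as $\dot x>0$, we have $|d(\dot x^2)/dx|\le2\mu$. Hence $\dot x\ge1$ on this entire part, which is therefore a graph $y=g(x)$ with
$$
|g_m''|=\frac{|\ddot y_m-g_m'\ddot x|}{\dot x^2}\le\mu(1+|g_m'|). \tag{9}
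$$
The graph passes within $2\epsilon$ of $(-\ell,\ell\sigma)$ and within $2\epsilon$ of the origin. By the mean value theorem, there is a point with $|x|\le2\ell=\sigma_1/(10\mu)$ at which
$$
|g_m'+\sigma_m|\le\frac{8\epsilon}{\ell-4\epsilon}\le\frac{\sigma_m}{10}.
$$
By (9), $|g_m''|\le2\mu$ as long as $|g_m'|\le1$. Consequently, at all points of the graph,
$$
|x|\le\frac{\sigma_m}{10\mu}\quad\Longrightarrow\quad g_m'(x)\le-\frac{\sigma_m}2. \tag{10}
$$

*Step 4: Counting segments.* Let $x_0<\dots<x_{2j}$ be the $x$-coordinates of the endpoints of the segments assigned to $L$. The first endpoint comes after the visit to $(P')^\eta$ and belongs to $(E')^\eta$. By (8),
$$
-2\epsilon\le x_0\le\eta/\kappa,\qquad\text{so}\qquad|x_0|\le R_1\le\frac{\sigma_1}{10\mu}.
$$

Assume that $|x_{m-1}|\le\sigma_m/(10\mu)$ for some $m\le j$. Let the $m$th segment have duration $\delta$ and initial $x$-velocity $u\ge1$. By (10), $g_m$ has been decreasing since the visit to $(P')^\eta$, so $g_m(x_{m-1})\le2\epsilon\le R_m$. The $y_m$-coordinate of the control point $\mathfrak c^1$ is therefore at most $R_m-\delta u\sigma_m/(2N)$. By (8), every point of $L^\eta$ has $y_m\ge-2R_m$. It follows that
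$$
\delta u\le6Nb_m. \tag{11}
$$
In particular, $\delta\le6/A\le1/\mu$. Hence $x_m-x_{m-1}\le\delta u+\mu\delta^2/2\le12Nb_m$, and
$$
|x_m|\le13Nb_m.
$$
For $m<j$, the right-hand side equals $\sigma_{m+1}/(10\mu)$, and the induction continues. For $m=j$, it gives $x_j\le13/A<1/2$.

Now reverse time and replace $x$ by $1-x$. The boxes $P'$ and $P$ of the next module become centered at $(-\ell,\ell\sigma)$ and at the origin, and $|1-x_{2j}|\le2\epsilon\le R_1$. The same argument, applied to the last $j$ segments, gives $1-x_j<1/2$. This contradiction proves the claim of Step 3.

The segments assigned to $L$ must advance $x$ by at least $1-2\epsilon-R_1\ge1/2$. By the claim, they take time at least $1/(8\sqrt\mu)$. Thus $T_{\mathrm B}\ge n/(8\sqrt\mu)$, and Step 2 completes the proof. ∎

### A. Exact containment

Control points enter the preceding argument only through (11). The threshold is therefore a property of the polynomials themselves.

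**Proposition 1.** *Let $k\le2d-2$. Suppose that plans are only required to be $C^1$ and to satisfy the position, velocity, and acceleration constraints pointwise. Then the lower bound of Theorem 5 holds with $\Lambda$ replaced by $(\sqrt\kappa/N^{2j})^{1/(2j-1)}$.*

*Proof.* It suffices to treat $\eta=1$. Build the tube with $2N^2$ in place of $N$. By (8), $w_m=R_m$, so $|y_m|\le2R_m$ on $L^\eta$. Markov's inequality [18] states that a polynomial $q$ of degree at most $N$ satisfies $\max|\dot q|\le(2N^2/\delta)\max|q|$ on an interval of length $\delta$. Together with (10), it gives $u\sigma_m/2\le4N^2R_m/\delta$. Hence $\delta u\le8N^2b_m\le6(2N^2)b_m$, which replaces (11). The rest of the proof is unchanged. ∎

### B. Tubes of safe boxes

The tubes above satisfy the waypoint conditions of [1], but we chose their radii freely. An unbounded loss also occurs when the radii come from the safe-box formula.

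**Proposition 2** (See the proof in the Appendix). *Let $d=3$, $k=1$, $\eta=0$, and $\alpha\in(0,1)$. For all $N\ge9$ and $n\ge1$, there exist a box domain, $n+1$ cubic obstacles, and a tube with at most $Cn\log(nN)$ boxes, each the safe box of its center, such that $T_{\mathrm B}\ge c\sqrt n\,T^*$. Here $c$ and $C$ also depend on $\alpha$.*

**Remark 3.** The domain and obstacles in Proposition 2 are those seen by the planner, after deflation and inflation. The statement concerns the worst case. We make no claim about the probability that the randomized search in [1] selects these waypoints.

## VII. Consequences for Trajectory Generation

Theorems 3 and 5 together answer the question of Section IV.

**Corollary 1.** *For all $d\ge2$, $N\ge9$, $k,M\ge1$, $\kappa\ge1$, and $\eta\in[0,1]$,*
$$
c\left(1+\min\{\sqrt M,\Lambda\}\right)\le\rho\le C\left(1+\min\{\sqrt M,\Lambda\}\right).
$$
*In particular, for $\eta=0$, the ratio $\rho$ is bounded independently of $M$ if and only if $k\ge2d-1$.*

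Thus, on the original boxes, no degree and no time allocation gives the linear program of [1] a better worst-case order than stopping in every box. Five segments of degree nine per box give a bounded ratio, and the safety certificate applies unchanged.

Alternatively, one can use the clearance described in Remark 1. In three dimensions, the degree needed for a ratio bounded independently of $M$, $\kappa$, and $\eta$ is then of order $(\kappa/\eta)^{1/2}$ for one or two segments per box. It is of order $(\kappa/\eta)^{1/4}$ for three or four.

For higher degrees, the clearance yields a ratio close to one. The proof uses the following lemma.

**Lemma 6** (See the proof in the Appendix). *Every flight can be replaced by a flight of no greater duration such that $h_i\|\dot\gamma(t_{i-1})\|\le CD_i$ and $h_i\|\dot\gamma(t_i)\|\le CD_i$ for all $i$, where $h_i=t_i-t_{i-1}$.*

**Theorem 7.** *There is a constant $C_0$, depending only on $d$ and $\mu$, with the following property. If $k=1$, $\eta\in(0,1]$, and $N\ge\max\{9,C_0\kappa/\eta\}$, then, for every $M$,*
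$$
1+c/N\le\rho\le1+C/N.
$$

*Proof.* The lower bound is Lemma 4. For the upper bound, take a flight as in Lemma 6 and consider one box, with its time interval shifted to $[0,h]$. Put
$$
\zeta=8/N,\qquad q_0=\gamma(0)+\tfrac h2\dot\gamma(0),\qquad q_1=\gamma(h)-\tfrac h2\dot\gamma(h).
$$
Since $q_1-q_0=\int_0^h\big(\dot\gamma(t)-\tfrac12\dot\gamma(0)-\tfrac12\dot\gamma(h)\big)dt$, we have $\|q_1-q_0\|\le C\min\{h^2,\nu h\}$.

Let $z(t)=\gamma(0)+t\dot\gamma(0)$ on $[0,4h/N]$, and $z(t)=\gamma(h)-(h-t)\dot\gamma(h)$ on $[h-4h/N,h]$. For $t=4h/N+(1-\zeta)hs$ with $s\in[0,1]$, let
$$
z(t)=(1-\zeta)\gamma(hs)+\zeta\big(q_0+\phi(s)(q_1-q_0)\big).
$$
On this middle interval,
$$
\dot z=\dot\gamma(hs)+\frac{\zeta\phi'(s)(q_1-q_0)}{(1-\zeta)h},\qquad
\ddot z=\frac{\ddot\gamma(hs)}{1-\zeta}+\frac{\zeta\phi''(s)(q_1-q_0)}{(1-\zeta)^2h^2}.
$$
Hence $z$ is $C^{1,1}$ and flat, and it has the end states of $\gamma$. By (1), $\dot z\in(1+C/N)\mathcal V$ and $\ddot z\in(1+C/N)\mathcal A$.

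By Lemma 6, $q_0$ and $q_1$ lie within $CD$ of the box. Every value of $z$ is a convex combination of $q_0$, $q_1$, and a point of the box, with total weight at most $\zeta$ on the first two. Thus $z$ stays within $CD/N$ of the box. By (2), it stays in the enlarged box if $C_0$ is large enough.

Apply Lemma 1 in each box and multiply all durations by $1+C/N$. The result is a plan, which proves the upper bound. ∎

## VIII. Conclusion

We determined, up to constant factors, the worst-case time lost by representing a rest-to-rest flight with a fixed number of Bézier segments per box. On the original boxes, the number of segments is decisive: $2d-1$ segments of degree nine give a bounded loss, and no degree compensates for having fewer. A relative clearance around the boxes makes the degree effective, at the rate given by (3).

The upper bounds explicitly convert a given flight into a plan. They do not compute an optimal flight, they rely on the durations chosen in the proofs, and their constants are not optimized. Natural next steps are to find the best constant for five segments and the corresponding law under torque bounds.

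## Appendix

### Proof of Lemma 1

The first five control points are equally spaced on a line, and so are the last five. Their differences of orders two, three, and four vanish, and their first differences give the end velocities of $z$. Each velocity control point is the mean of $\dot z$ over an interval of length $\delta/N$. Each acceleration control point is $(N-1)/N$ times a weighted mean of $\ddot z$. The claim follows by convexity. ∎

### Proof of Lemma 4

Let $\mathtt p_0=0$, $\mathcal B_1=\ell\mathbb B$, and $\mathcal T=\{\ell e_1\}$. Let $[-a_-,a_+]$ be the range of the first coordinate $x$ in $\mathcal A$. For a rest-to-rest curve of duration $T$, put $\tau=a_-T/(a_++a_-)$. Since $\int_0^T\ddot x\,dt=0$,
$$
\ell=\int_0^T(\tau-t)\ddot x(t)\,dt\le KT^2,\qquad K=\frac{a_+a_-}{2(a_++a_-)}.
$$
Equality holds for the bang-bang motion along $e_1$, which is a flight when $\ell$ is small. Thus $\ell=K(T^*)^2$, and the first claim follows.

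For a plan with $k=1$, the first acceleration control point is zero. Hence $\ddot x(t)\le a_+\big(1-(1-t/T)^{N-2}\big)$. Using this on $[0,\tau/N]$ improves the bound above to $\ell\le(K-c/N)T^2$, which gives the second claim. ∎

### Proof of Lemma 6

Fix a box, drop its index, and let $V$ be the larger of the two end speeds. By Lemma 2, either $Vh\le2D$ or $V^2\le2\mu D$. In the first case there is nothing to do.

In the second case, put $H=(2\sqrt{2\mu}+2)\sqrt D+D/\nu$. Since $V\le\mu\nu$, we have $VH\le CD$. It therefore suffices to replace a passage with $h>H$ by one of duration $H$ with the same end states.

From the initial state, brake each coordinate to rest at the largest rate allowed by $\mathcal A$. This takes time at most $V\le h$. By the time a coordinate stops, the same coordinate of $\gamma$ has moved at least as far in the same direction. The braking motion therefore stays in the box. Do the same backward from the final state.

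By (1), the two resting points can be joined along their chord in time at most $2\sqrt D+D/\nu$. The total time is at most $H$, and any remainder can be spent at rest. ∎

### Proof of Proposition 2

In this proof, constants may depend on $\alpha$. As in Theorem 5, we disregard $\mathcal V$ by rescaling, under which safe boxes scale accordingly. Let $K=8/(1-\alpha)$, let $A$ be a sufficiently large constant, and put
$$
b=\frac1{AN},\quad\sigma=\frac bn,\quad w=\sigma b,\quad\epsilon=\frac{\sigma^2}A,\quad Y=K\epsilon,\quad\xi=\frac{Y-2\epsilon}\sigma-\epsilon,\quad Z=\frac\alpha4.
$$
For large $A$, we have $Y\le w/2$, $Y<\xi<Z$, and $\xi+\epsilon\le K\sigma/A$.

Use coordinates $(x,y,z)$. The domain is $[-2,n+2]\times[-w,w]\times[-2,2]$. The obstacles are the cubes of radius $\epsilon/2$ centered at $(i,0,0)$, $i\in[0;n]$. For each $i<n$, use the following waypoints, given relative to $(i,0,0)$:
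$$
(-\epsilon,0,0),\ (-\epsilon,2\epsilon,0),\dots,(-\epsilon,Y,0),\ (\xi,Y,0),\ (\xi,0,Z),\ (\tfrac\alpha2,0,Z),\ (\tfrac\alpha2,0,0),\dots,(1-\epsilon,0,0).
$$
The last waypoint of one list is the first of the next. In the two omitted stretches, each step has length $\alpha/2$ times the distance to the nearest obstacle center, except for a possibly shorter last step. This gives at most $C\log(nN)$ waypoints per obstacle. The target is the final waypoint.

Suppose that a waypoint is at distance $r$ from the nearest obstacle center. That obstacle restricts the coordinate of largest offset to a radius between $\alpha r/2$ and $\alpha r$. All other obstacles restrict only $x$. The restricted coordinate is $y$ from $(-\epsilon,2\epsilon,0)$ through $(-\epsilon,Y,0)$, it is $z$ at $(\xi,0,Z)$, and it is $x$ at all other waypoints. It follows that each waypoint lies in the safe box of its predecessor. Let $L$ be the safe box of $(\xi,0,Z)$.

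To construct a flight, let $f$ be the $1$-periodic $C^{1,1}$ function defined as follows. It equals $2\epsilon+\sigma(x+\epsilon)$ on $[-\epsilon,\xi]$, returns to zero with zero slope by cubic Hermite interpolation on the two adjacent intervals of length $b$, and vanishes on the rest of the period. Then
$$
f(\xi)=Y,\qquad|f|\le w,\qquad|f'|\le C\sigma,\qquad|f''|\le C/n.
$$
The curve $(x,f(x),Z)$ visits the boxes in order, with an arc of positive length in each. It can be joined to the first and last waypoints in constant time inside the first and last boxes. As in Step 2 of Theorem 5, $T^*\le C\sqrt n$.

Now fix a plan. Its segment in $L$ starts at $x\le2\xi$ and ends at $x\ge\alpha(1-\alpha)/2$. For large $A$, it advances $x$ by at least $\alpha(1-\alpha)/4$.

Suppose that $\dot x\ge4\sqrt\mu$ somewhere on this segment. As in Step 3 of Theorem 5, the plan is then a graph with $\dot x\ge1$ from the box of $(-\epsilon,0,0)$ through $L$, and (9) holds for $y=g(x)$. Before its segment in $L$ starts, the plan visits a point with $x\ge-2\epsilon$ and $y\le4\epsilon$, and later a point with $y\ge(1-\alpha)Y=8\epsilon$. Somewhere in $[-2\epsilon,2\xi]$, therefore,
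$$
g'\ge\frac{4\epsilon}{2(\xi+\epsilon)}\ge\frac{2\sigma}K.
$$
This interval has length at most $2K\sigma/A$. For $A\ge4\mu K^2$, (9) gives $g'\ge\sigma/K$ at the start of the segment in $L$.

Let this segment have duration $\delta$ and initial $x$-velocity $u\ge1$. Its first two control points satisfy $|y|\le w$, so $\delta u\sigma/(KN)\le2w$, that is, $\delta u\le2K/A$. The segment then advances $x$ by at most $4K/A$, which is a contradiction for large $A$.

Hence $\dot x<4\sqrt\mu$ on each of the $n$ segments assigned to copies of $L$. This gives $T_{\mathrm B}\ge cn$ and completes the proof. ∎
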